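# Robustness Makes Nash Equilibria Tractable in Two-Player General-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nash equilibria of general-sum Markov games are hard to find even for two agents. At a small constant error per step, the sample cost is nearly the number of joint actions, and the running time is superpolynomial under a standard hypothesis. We show that both barriers disappear once the agents guard against a small amount of model error.

Consider a two-player distributionally robust Markov game with $S$ states, $A_1$ and $A_2$ actions, horizon $H$, and total variation uncertainty levels at least $\sigma$. For every accuracy $\varepsilon\gtrsim\log(H)/\sigma$, our algorithm (DR-LVI) learns a subgame-perfect $\varepsilon$-robust Nash equilibrium with $\widetilde O\big(SH^3(A_1+A_2)/(\sigma\varepsilon^2)\big)$ samples and arithmetic operations. The agents randomize independently and remember only two numbers. We prove that this sample complexity is minimax-optimal. The accuracy requirement is also sharp up to its logarithm, since both barriers return when $\varepsilon\lesssim\min\{H,1/\sigma\}$.

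## 1 Introduction

A Nash equilibrium (NE) describes behavior that independent, self-interested agents can sustain without a mediator. The theory of multi-agent reinforcement learning (MARL) has largely set this goal aside for general-sum games. In a one-step game with two agents and $A$ actions each, constant accuracy already requires $A^{2-o(1)}$ payoff queries (Göös and Rubinstein, 2018). It also requires quasi-polynomial time under the Exponential Time Hypothesis (ETH) for PPAD (Rubinstein, 2016). Efficient algorithms therefore assume special rewards or settle for correlated equilibria.

### 1.1 Can uncertainty help in MARL?

In a robust Markov game (RMG), each agent evaluates a policy under the worst transition kernel near a nominal one. Shi, Mazumdar, Chi and Wierman (2024a) studied RMGs with total variation (TV) uncertainty. For two agents and small $\varepsilon$, their upper and lower bounds on the samples needed for a robust NE are of order

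$$
\frac{SH^3A_1A_2}{\varepsilon^2}\min\Big\{H,\frac1\sigma\Big\}
\qquad\text{and}\qquad
\frac{SH^3\max\{A_1,A_2\}}{\varepsilon^2}\min\Big\{H,\frac1\sigma\Big\}. \tag{1}
$$

Their algorithm solves a PPAD-hard problem at every state and step. They also observe that robustness destroys zero-sum structure, which suggests that it can only make equilibria harder to compute. One of their lemmas points the other way: robust values differ across states by at most $1/\sigma$.

**Example: a lasting agreement.** *Two firms play a matrix game whose outcome fixes their incomes for the remaining steps. In a standard Markov game, this one decision has stakes of order $H$, so a small error per step requires solving the matrix game. Robust firms expect the agreement to collapse with probability $\sigma$ at each step, and the stakes fall to order $1/\sigma$.*

Small stakes for each decision do not make the problem trivial. A different hard game can appear at every state and step, and the incentives to deviate can still add up to order $H$. This leads to our question:

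> *Can robustness remove the statistical and computational barriers to Nash equilibrium, with no assumption on the rewards or the nominal dynamics?*

### 1.2 Main contributions

For two agents the answer is yes, and we locate the accuracy at which it happens.

- *An efficient algorithm.* For $\varepsilon\gtrsim\log(H)/\sigma$, distributionally robust ledger value iteration (DR-LVI) finds an $\varepsilon$-robust NE with sample size and running time
$$\widetilde O\Big(\frac{SH^3(A_1+A_2)}{\sigma\varepsilon^2}\Big). \tag{2}$$
The equilibrium condition holds after every history, so the threats that sustain it are credible up to $\varepsilon$. To our knowledge, this is the first polynomial-time algorithm with vanishing Nash error per step in arbitrary two-player RMGs.

- *A matching lower bound.* The rate (2) is optimal up to logarithmic factors, among all adaptive algorithms and all history-dependent policies. Thus the smaller expression in (1) is the true complexity of robust NE in this range.

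- *A sharp threshold.* For $\varepsilon\lesssim\min\{H,1/\sigma\}$, the one-step barriers apply. The computational barrier persists up to $\varepsilon\asymp H$ if we remove robustness, forbid memory, or add a third agent.

**Notation.** The index $i$ denotes an agent and $j$ the other agent. We write $\Delta(\mathcal X)$ for the distributions on $\mathcal X$, identify an action with its point mass, and read vector inequalities entrywise. The symbol $\widetilde O$ hides polylogarithmic factors in $S,H,A_1,A_2$ and the inverse failure probability.

## 2 Background: Robust Markov Games

We use the model of Shi et al. (2024a) with two agents. It has a state space $\mathcal S$ of size $S$, action sets $\mathcal A_i$ of size $A_i$, a horizon $H\ge2$, known rewards $r_{i,h}(s,\mathbf a)\in[0,1]$, and nominal transitions $P^0_{h,s,\mathbf a}\in\Delta(\mathcal S)$. Agent $i$ has an uncertainty level $\sigma_i\le1$ and the uncertainty set

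$$
\mathcal U^{\sigma_i}(P^0)=\bigotimes_{h,s,\mathbf a}\mathcal U^{\sigma_i}(P^0_{h,s,\mathbf a}),\qquad
\mathcal U^{\sigma_i}(p)=\Big\{p'\in\Delta(\mathcal S):\tfrac12\|p'-p\|_1\le\sigma_i\Big\}.
$$

Throughout, $\sigma=\min\{\sigma_1,\sigma_2\}$. Standard Markov games are the case $\sigma_1=\sigma_2=0$.

## 3 Robust Equilibria with Memory

### 3.1 Solution concepts

A history is a sequence $\tau_h=(s_1,\mathbf a_1,\dots,s_h)$. A policy $\pi_i$ maps histories to $\Delta(\mathcal A_i)$. Under $\pi=\pi_1\times\pi_2$, the agents draw their actions independently given the history. There is no mediator and no public coin. The robust value is

$$
V_i^{\pi}(\tau_h)=\inf_{P\in\mathcal U^{\sigma_i}(P^0)}\mathbb E_{\pi,P}\Big[\sum_{t=h}^Hr_{i,t}(s_t,\mathbf a_t)\,\Big|\,\tau_h\Big].
$$

We measure the gain from deviating by

$$
\mathsf{gap}_{\mathsf{SPE}}(\pi)=\max_{i,h,\tau_h}\ \sup_{\pi_i'}\Big\{V_i^{\pi_i'\times\pi_j}(\tau_h)-V_i^\pi(\tau_h)\Big\},
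$$

and define $\mathsf{gap}_{\mathsf{NE}}(\pi)$ by restricting the maximum to $h=1$. The policy is an *$\varepsilon$-robust NE* if $\mathsf{gap}_{\mathsf{NE}}(\pi)\le\varepsilon$. It is *subgame-perfect* if moreover $\mathsf{gap}_{\mathsf{SPE}}(\pi)\le\varepsilon$. All our proofs remain valid if the worst-case kernel may depend on the history.

### 3.2 Adaptive sampling from a generative model

The learner may query any $(h,s,\mathbf a)$ and receive a fresh draw from $P^0_{h,s,\mathbf a}$. Queries may depend on earlier answers. Sample size and running time are measured in expectation. Our running times count arithmetic operations, exponentials included.

## 4 Algorithm and Theory

### 4.1 Distributionally robust ledger value iteration

DR-LVI assigns each agent a target payoff in every stage game, without solving that game. During play, a public ledger records how far each agent has fallen short of its targets. An action that earns more today reduces what the agent is owed by the same amount, so the agent is indifferent among its actions. The difficulty is to choose targets for which the ledger never becomes negative or large.

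Fix

$$
K=36\log(2H),\qquad \alpha=\frac{\varepsilon}{2400H(K+2)}. \tag{3}
$$

**Stage games.** The algorithm computes targets $w_{i,h}\in[0,1]^{\mathcal S}$ backward from $w_{i,H+1}=0$. Put $\mu_{i,h}=\min_sw_{i,h}(s)$ and $G_{i,h}=w_{i,h}-\mu_{i,h}$. At $(h,s)$, let $a\in\mathcal A_i$ and $b\in\mathcal A_j$ form the joint action $\mathbf a$, and define

$$
U_i(a,b)=\frac{\sigma_i}3\big(1+r_{i,h}(s,\mathbf a)\big)+\inf_{p\in\mathcal U^{\sigma_i}(P^0_{h,s,\mathbf a})}pG_{i,h+1}. \tag{4}
$$

This is a rescaled robust Q-function. The agent's own action is always written first, and $U_i$ extends bilinearly to mixed actions. For $y\in\Delta(\mathcal A_j)$, define the noise level

$$
\Sigma_i(a,y)=\sigma_i+\mathrm{Var}\big(G_{i,h+1}(s')\big),\qquad b\sim y,\quad s'\sim P^0_{h,s,\mathbf a}.
$$

**Plays and contracts.** A *play* consists of mixed actions $x_i\in\Delta(\mathcal A_i)$ and *scores* $f_i\in\mathbb R^{\mathcal A_i}$, for $i=1,2$, such that

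$$
|f_i(a)-U_i(a,x_j)|\le50\alpha\,\Sigma_i(a,x_j)\qquad\text{for all }i\text{ and }a\in\mathcal A_i. \tag{5}
$$

The play *repays agent $i$ at level $w_i$* if

$$
\mathbb E_{a\sim x_i}\,e^{(w_i-f_i(a))/4}\le1. \tag{6}
$$

A *contract* is a target $(w_1,w_2)\in[0,1]^2$ together with the following objects.

- **(C1)** A *threat play*, in which $f_i\le w_i$ for both agents.
- **(C2)** A *repayment play*, which repays each agent $i$ at level $w_i$.
- **(C3)** For each $i$, a number $R_i\in[0,1]$ and two plays. In each of them, agent $i$ takes a pure action and $f_i\le w_i+R_i$.
  - In the *transfer play*, the action of agent $i$ scores at most $w_i$, and agent $j$ is repaid at level $w_j$.
  - In the *deposit play*, the action of agent $i$ scores at most $w_i-R_i/20$.

The number $R_i$ is the collateral that agent $i$ must hold before it can be trusted to repay agent $j$. Lemma 3 shows that every stage game has a contract that can be found quickly.

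**The ledger policy.** The ledger $z=(z_1,z_2)$ starts at $(1/H,1/H)$. An account is *low* if it is below $3$. At $(h,s)$, the agents select a play from the contract as follows.

1. If both accounts are low, they use the threat play.
2. If neither is low, they use the repayment play.
3. If only $z_i$ is low and $z_i\ge R_i$, they use the transfer play of agent $i$.
4. If only $z_i$ is low and $z_i<R_i$, they use a *diluted deposit*. Here $(x_i,f_j)$ is taken from the deposit play of agent $i$. The pair $(x_j,f_i)$ is the convex combination with weight $z_i/R_i$ on that play and the remaining weight on the threat play.

After observing the actions $(a_1,a_2)$, whether or not they were prescribed, the agents compute

$$
z_i^+=z_i+w_{i,h}(s)-f_i(a_i),\qquad i=1,2. \tag{7}
$$

If both numbers are at most $K$, the new accounts are $\max\{z_i^+,1/H\}$. Otherwise the ledger is *reset* to $(1/H,1/H)$.

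> **Algorithm 1: DR-LVI.**
>
> 1. Set $w_{1,H+1}=w_{2,H+1}=0$.
> 2. For $h=H,\dots,1$ and each $s\in\mathcal S$, build a contract for the stage game (4) by the procedure of Appendix B.2.2. Record its target as $(w_{1,h}(s),w_{2,h}(s))$.
> 3. Output the ledger policy $\widehat\pi$ of these contracts.

### 4.2 Sample complexity: upper and lower bounds

Our main result is proved in Appendix B. Constants are not optimized.

**Theorem 1 (Upper bound for DR-LVI).** *Consider any two-player RMG with $\sigma>0$, any $\delta\in(0,1)$, and any $\varepsilon$ with*

$$
\frac{1600\log(2H)}{\sigma}\le\varepsilon\le H .
$$

*With probability at least $1-\delta$, Algorithm 1 returns a product policy with $\mathsf{gap}_{\mathsf{SPE}}(\widehat\pi)\le\varepsilon$. Its sample size and running time are*

$$
\widetilde O\Big(\frac{SH^3(A_1+A_2)}{\sigma\varepsilon^2}\Big).
$$

The next result, proved in Appendix C, shows that this sample size is necessary.

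**Theorem 2 (Minimax lower bound).** *There is a universal constant $c_1>0$ with the following property. Let $S\ge2$, $\max\{A_1,A_2\}\ge8$, $\sigma_1=\sigma_2=\sigma\in[1/H,1/4]$, and $0<\varepsilon\le H/288$. Suppose that an algorithm uses at most*

$$
c_1\frac{SH^3\max\{A_1,A_2\}}{\sigma\varepsilon^2}
$$

*samples on every RMG with these parameters. Then on one of them, its output satisfies $\mathsf{gap}_{\mathsf{NE}}(\widehat\pi)>\varepsilon$ with probability at least $1/24$.*

The last result explains the hypotheses of Theorem 1. It follows from known one-step lower bounds by short reductions (Appendix D). In it, algorithms must succeed with probability $0.9$ and output policies that can be evaluated in polynomial time. We call a task *intractable* if no polynomial-time algorithm solves it, assuming ETH for PPAD against randomized algorithms.

**Theorem 3 (Limits of tractability).** *There are universal constants $c_2>0$ and $S_0$ such that the following holds. Fix $H\ge2$ and a common uncertainty level $\sigma\in[0,1/2]$, and let the number of actions $A$ grow.*

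*(a) If $\varepsilon\le c_2\min\{H,1/\sigma\}$, finding an $\varepsilon$-robust NE of a two-player RMG with $S_0$ states and $A_1=A_2=A$ requires $A^{2-o(1)}$ samples. The task is intractable even when $P^0$ is known.*

*(b) If $\varepsilon\le c_2H$, finding an $\varepsilon$-robust NE in Markov policies is intractable for two agents.*

*(c) If $\varepsilon\le c_2H$, finding any $\varepsilon$-robust NE is intractable for three agents.*

**A phase transition.** For a common uncertainty level, the boundary between the hard and easy regimes lies at $\varepsilon\asymp\min\{H,1/\sigma\}$, up to a factor $\log H$. Alternatively, fix the error per step at $\varepsilon/H=c_2$. The problem is then hard for $\sigma\le1/H$ and easy for $\sigma\gtrsim\log(H)/H$. A vanishing amount of robustness is enough.

**Comparison with prior guarantees.** The table lists results for two agents with TV uncertainty and $\sigma\ge1/H$, omitting logarithms. CCE stands for coarse correlated equilibrium.

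| Work | Robust solution | Samples | Polynomial time |
|---|---|---|---|
| Shi et al. (2024a), $\varepsilon\le\sigma^{-1/2}$ | Markov NE | $SH^3A_1A_2/(\sigma\varepsilon^2)$ | no |
| Wang (2026) | Markov CCE | $SH^5\max_iA_i/(\sigma\varepsilon)^4$ | yes |
| Theorem 1, $\varepsilon\gtrsim\log(H)/\sigma$ | subgame-perfect NE | $SH^3(A_1+A_2)/(\sigma\varepsilon^2)$ | yes |

The first and last rows cover different accuracies. By Theorem 3(a), the last row cannot be extended to arbitrarily small $\varepsilon$.

**A consequence for standard games.** When $S=1$, uncertainty has no effect and we may take $\sigma=1$. Theorem 1 then gives, in polynomial time, a subgame-perfect equilibrium with *total* error $O(\log H)$ for any sequence of $H$ bimatrix games. No stage game needs to occur twice.

**Technical challenges and insights.** Nature helps choose the next stage game, so the agents cannot simply take turns among outcomes. They must mix, and a statistical test of their mixing leaves fluctuations of order $\sqrt H$. Condition (6) avoids this by giving a large account a restoring drift proportional to its variance. We obtain it by exponentially tilting the security strategies.

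Subgame perfection raises a second problem: an agent with an empty account may have to repay the other, but has nothing to lose by cheating. Diluted deposits let its collateral grow geometrically, at a cost of only $O(\log H)$ steps.

Finally, a contract imposes exact inequalities on the scores, and all statistical error is confined to (5). This permits a total-variance argument that gives the optimal power of $1/\sigma$.

## 5 Related Works

**Robust Markov games.** Shi et al. (2024a) is our starting point. The scaling in (4) rests on their bound on the range of robust values, whose single-agent version is due to Shi et al. (2023). Later work removes the product of action sizes for robust CCE, under modified uncertainty sets (Shi et al., 2024b; Jiao and Li, 2024) and under TV sets (Wang, 2026). Jiao and Li also treat zero-sum NE under contamination. McMahan et al. (2024) show that robust NE can be PPAD-hard in nominally zero-sum games. Mazumdar et al. (2025) obtain tractability from risk aversion combined with bounded rationality, for a quantal response solution concept.

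**Algorithmic folk theorems.** The closest algorithmic results are those of Littman and Stone (2005) and Munoz de Cote and Littman (2008). They use threats to compute two-player NE under long-run average payoffs, when one matrix game or one stochastic game is repeated forever. Our game is played once, need not be stationary, and is evaluated under a different kernel by each agent. Borgs et al. (2010) proved hardness for three-player repeated games, and Foster et al. (2023) adapted their reduction to Markov games. Theorem 3(c) uses that reduction.

**Promised payoffs.** Tracking promised payoffs goes back to Abreu et al. (1990). Using them to make a mixing player indifferent goes back to Fudenberg and Maskin (1986). Folk theorems for stochastic games typically assume stationarity and a condition such as irreducibility (Dutta, 1995; Hörner et al., 2011). Approximating the whole limit payoff set generally has a square-root rate (Hörner and Takahashi, 2016), whereas we need only one well-chosen payoff. Our tilts are logit responses (McKelvey and Palfrey, 1995), and our deposits resemble "starting small" (Watson, 1999).

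**Sampling tools.** We use randomized multilevel estimation (Blanchet and Glynn, 2015), which Liu et al. (2022) brought to robust RL. The tail-integral form of the TV backup is also used by Wang (2026). Our zero-sum solver follows Grigoriadis and Khachiyan (1995), with the product potential of Koufogiannakis and Young (2014) and clipping as in Clarkson et al. (2012). The total-variance principle is from Azar et al. (2013).

## 6 Conclusion

In two-player general-sum Markov games, a small TV uncertainty makes subgame-perfect Nash equilibria learnable at the single-agent minimax rate, in time nearly linear in the sample size. This holds down to accuracy $\log(H)/\sigma$ and fails below a constant multiple of $\min\{H,1/\sigma\}$.

We do not know whether the logarithm is needed, or where the threshold lies when $\sigma_1$ and $\sigma_2$ have different orders. Our equilibrium also need not be socially efficient. Selecting a good one at the same accuracy remains open.

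## References

- Abreu, D., Pearce, D., and Stacchetti, E. (1990). Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*.
- Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
- Blanchet, J. and Glynn, P. (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*.
- Borgs, C., Chayes, J., Immorlica, N., Kalai, A., Mirrokni, V., and Papadimitriou, C. (2010). The myth of the folk theorem. *Games and Economic Behavior*.
- Clarkson, K., Hazan, E., and Woodruff, D. (2012). Sublinear optimization for machine learning. *Journal of the ACM*.
- Dutta, P. (1995). A folk theorem for stochastic games. *Journal of Economic Theory*.
- Foster, D. J., Golowich, N., and Kakade, S. (2023). Hardness of independent learning and sparse equilibrium computation in Markov games. *ICML*.
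- Fudenberg, D. and Maskin, E. (1986). The folk theorem in repeated games with discounting or with incomplete information. *Econometrica*.
- Göös, M. and Rubinstein, A. (2018). Near-optimal communication lower bounds for approximate Nash equilibria. arXiv:1805.06387.
- Grigoriadis, M. and Khachiyan, L. (1995). A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*.
- Hörner, J., Sugaya, T., Takahashi, S., and Vieille, N. (2011). Recursive methods in discounted stochastic games: an algorithm for $\delta\to1$ and a folk theorem. *Econometrica*.
- Hörner, J. and Takahashi, S. (2016). How fast do equilibrium payoff sets converge in repeated games? *Journal of Economic Theory*.
- Jiao, Y. and Li, G. (2024). Minimax-optimal multi-agent robust reinforcement learning. arXiv:2412.19873.
- Koufogiannakis, C. and Young, N. (2014). A nearly linear-time PTAS for explicit fractional packing and covering linear programs. *Algorithmica*.
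- Littman, M. and Stone, P. (2005). A polynomial-time Nash equilibrium algorithm for repeated games. *Decision Support Systems*.
- Liu, Z., Bai, Q., Blanchet, J., et al. (2022). Distributionally robust Q-learning. *ICML*.
- Mazumdar, E., Panaganti, K., and Shi, L. (2025). Tractable multi-agent reinforcement learning through behavioral economics. *ICLR*.
- McKelvey, R. and Palfrey, T. (1995). Quantal response equilibria for normal form games. *Games and Economic Behavior*.
- McMahan, J., Artiglio, G., and Xie, Q. (2024). Roping in uncertainty: robustness and regularization in Markov games. arXiv:2406.08847.
- Munoz de Cote, E. and Littman, M. (2008). A polynomial-time Nash equilibrium algorithm for repeated stochastic games. *UAI*.
- Rubinstein, A. (2016). Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*.
- Shi, L., Li, G., Wei, Y., Chen, Y., Geist, M., and Chi, Y. (2023). The curious price of distributional robustness in reinforcement learning with a generative model. arXiv:2305.16589.
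- Shi, L., Mazumdar, E., Chi, Y., and Wierman, A. (2024a). Sample-efficient robust multi-agent reinforcement learning in the face of environmental uncertainty. arXiv:2404.18909.
- Shi, L., Gai, J., Mazumdar, E., Chi, Y., and Wierman, A. (2024b). Breaking the curse of multiagency in robust multi-agent reinforcement learning. arXiv:2409.20067.
- Wang, Y. (2026). Breaking the joint action space dependence in distributionally robust multi-agent reinforcement learning. arXiv:2611.32812.
- Watson, J. (1999). Starting small and renegotiation. *Journal of Economic Theory*.

## A Preliminaries

Let $G\in[0,1]^{\mathcal S}$ have minimum $0$. Then

$$
\inf_{p'\in\mathcal U^{\sigma_i}(p)}p'G=\int_0^1\big(p(G>t)-\sigma_i\big)_+\,dt. \tag{8}
$$

Indeed, every admissible $p'$ has $p'(G>t)\ge(p(G>t)-\sigma_i)_+$. Moving mass $\sigma_i$ from the largest values of $G$ to a zero of $G$ gives equality for all $t$. In particular, (8) lies between $pG-\sigma_i$ and $(1-\sigma_i)pG$. Hence

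$$
\frac{\sigma_i}3\le U_i\le1-\frac{\sigma_i}3,\qquad \big|U_i(a,b)-P^0_{h,s,\mathbf a}G_{i,h+1}\big|\le\sigma_i. \tag{9}
$$

**Lemma 1.** *Every stage game has the following properties.*

- *(a) $\Sigma_i(a,\cdot)$ is concave.*
- *(b) If $y\le\lambda y'$, then $\Sigma_i(a,y)\le\lambda\Sigma_i(a,y')$.*
- *(c) $\mathrm{Var}_{b\sim y}\,U_i(a,b)\le2\Sigma_i(a,y)$.*
- *(d) $\sigma\le\Sigma_i\le5/4$, and $\Sigma_i\le7\min\{U_i,1-U_i\}$.*

*Proof.* Parts (a) and (b) follow from $\mathrm{Var}(G)=\min_m\mathbb E(G-m)^2$, noting that $\lambda\ge1$. For (c), (9) and the law of total variance give the bound $2\mathrm{Var}(G(s'))+2\sigma_i^2$. For (d), a $[0,1]$-valued variable with mean $m$ has variance at most $\min\{1/4,m,1-m\}$. By (9),

$$\Sigma_i\le2\sigma_i+\min\{U_i,1-U_i\}\le7\min\{U_i,1-U_i\}.\qquad\blacksquare$$

Since $\varepsilon\le H$, we have $\alpha\le1/350$. By part (d), every score that satisfies (5) takes values in $[0,1]$.

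## B Proof of Theorem 1

We first state three lemmas, which are proved in Appendix B.2.

**Lemma 2 (Subroutines).** *For any stage game, the following can be implemented with failure probability $\delta'$. Here $\widetilde O$ also hides logarithms of $1/\delta'$.*

*(E) Given $(i,a,y)$, use $\widetilde O(1/(\alpha^2\sigma))$ samples and operations to return $\widehat U_i(a,y)$ and $\widehat\Sigma_i(a,y)$ with*

$$|\widehat U_i-U_i|\le\alpha\sqrt{\sigma\Sigma_i}\le\alpha\Sigma_i,\qquad \Sigma_i\le\widehat\Sigma_i\le3\Sigma_i .$$

*(Z) Given $i$, use $\widetilde O((A_1+A_2)/(\alpha^2\sigma))$ samples and operations to return $v_i\in[0,1]$, $\bar x_i\in\Delta(\mathcal A_i)$ and $y_i^\star\in\Delta(\mathcal A_j)$ with*

$$U_i(a,y_i^\star)\le v_i+\alpha\Sigma_i(a,y_i^\star)\quad\text{for all }a, \tag{10}$$

$$\mathbb E_{a\sim\bar x_i}\,e^{(U_i(a,y)+\alpha\Sigma_i(a,y)-v_i)/4}\ge1\quad\text{for all }y. \tag{11}$$

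**Lemma 3 (Contracts).** *If all calls succeed, a contract can be built from two calls to (Z) and $O\big((A_1+A_2)\log\frac1{\alpha\sigma}\big)$ calls to (E), with $\widetilde O(A_1+A_2)$ further operations.*

**Lemma 4 (Resets).** *Suppose that both agents follow the ledger policy from an arbitrary history. Under any transition kernel, the expected number of later resets is at most $2$.*

### B.1 Proof of learning a subgame-perfect robust NE

Each call uses fresh samples. By Lemmas 2 and 3 and a union bound, all $SH$ contracts are valid with probability at least $1-\delta$, at total cost $\widetilde O(SH(A_1+A_2)/(\alpha^2\sigma))$. By (3), this is the cost claimed. To keep the cost bound when a call fails, stop if a score leaves $[0,1]$ or a loop exceeds its stated length.

Assume from now on that the contracts are valid. Fix an agent $i$, and let agent $j$ follow $\widehat\pi_j$.

**Step 1: no action overdraws an account.** A diluted deposit satisfies (5) by Lemma 1(a), so it is a play. In each of the four rules, the selected play has $f_i\le w_{i,h}(s)+z_i$. For a low account this follows from (C1), (C3) and the weight $z_i/R_i$. For any other account it follows from $f_i\le1$. Thus $z_i^+\in[0,K+1]$, whichever action agent $i$ takes.

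**Step 2: one-step accounting.** Let $z_{i,h}$ be the account at step $h$, and let $z^+_{i,h}$ be its update (7). Define

$$
Y_h=G_{i,h}(s_h)+z_{i,h},\qquad X_h=G_{i,h+1}(s_{h+1})+z^+_{i,h},\qquad c_h=\tfrac{\sigma_i}3\big(1+r_{i,h}(s_h,\mathbf a_h)\big).
$$

Then $X_h\in[0,K+2]$, $Y_h\in[0,K+1]$ and $c_h\in[0,\sigma_i]$. Let $P^\dagger\in\mathcal U^{\sigma_i}(P^0)$ attain the infimum in (4) at every $(h,s,\mathbf a)$.

Condition on $\tau_h$ and on the action $a$ of agent $i$. Write $\bar c$ for the conditional mean of $c_h$, and $\Sigma=\Sigma_i(a,x_j)$. By (4), (5) and (7),

$$
\begin{aligned}
\mathbb EX_h&\ge Y_h+\mu_{i,h}-\bar c-50\alpha\Sigma&&\text{under every }P\in\mathcal U^{\sigma_i}(P^0),\\
\mathbb EX_h&\le Y_h+\mu_{i,h}-\bar c+50\alpha\Sigma&&\text{under }P^\dagger .
\end{aligned}
$$

The law of $s_{h+1}$ is within TV distance $\sigma_i$ of its nominal law. Applying this to the $[0,1]$-valued function $(G_{i,h+1}-\mathbb EG_{i,h+1}(s_{h+1}))^2$ gives $\mathrm{Var}(X_h)\ge\Sigma-2\sigma_i$.

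**Step 3: absorbing the statistical error.** Let $\lambda=100\alpha$ and $\psi_\pm(x)=x\pm\lambda x^2$. By (3), $2\lambda(K+2)\le1$. On $[0,K+2]$ we therefore have $\psi_-'\in[0,1]$ and $\psi_+'\in[1,2]$. Also,

$$\mathbb E\psi_\pm(X_h)=\psi_\pm(\mathbb EX_h)\pm\lambda\mathrm{Var}(X_h).$$

Put $\xi=2\lambda\sigma_i(K+2)$. The tangent line of $\psi_+$ at $Y_h$, together with $\mu_{i,h}\ge0$, gives under every admissible $P$

$$
\begin{aligned}
\mathbb E\psi_+(X_h)&\ge\psi_+(Y_h)+(1+2\lambda Y_h)(\mu_{i,h}-\bar c-50\alpha\Sigma)+\lambda(\Sigma-2\sigma_i)\\
&\ge\psi_+(Y_h)+\mu_{i,h}-\bar c-\xi .
\end{aligned} \tag{12}
$$

In the same way, under $P^\dagger$,

$$
\begin{aligned}
\mathbb E\psi_-(X_h)&\le\psi_-(Y_h)+(1-2\lambda Y_h)(\mu_{i,h}-\bar c+50\alpha\Sigma)-\lambda(\Sigma-2\sigma_i)\\
&\le\psi_-(Y_h)+\mu_{i,h}-\bar c+\xi .
\end{aligned} \tag{13}
$$

**Step 4: summing over the horizon.** Start from any history $\tau_h$. We always have $Y_{t+1}\le X_t+1/H$, so $\psi_-(Y_{t+1})\le\psi_-(X_t)+1/H$. Summing (13) shows that every policy of agent $i$ satisfies

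$$
\mathbb E_{P^\dagger}\sum_{t=h}^Hc_t\le\sum_{t=h}^H\mu_{i,t}+(K+2)+H\xi .
$$

In the other direction, $Y_{t+1}\ge X_t$ unless a reset occurs, and a reset lowers $\psi_+$ by at most $2(K+2)$. If agent $i$ follows $\widehat\pi_i$, then (12) and Lemma 4 give, under every admissible $P$,

$$
\mathbb E_P\sum_{t=h}^Hc_t\ge\sum_{t=h}^H\mu_{i,t}-6(K+2)-H\xi .
$$

Subtract the two bounds and multiply by $3/\sigma_i$. The gain in robust value from any deviation is at most

$$
\frac{21(K+2)}{\sigma_i}+1200\alpha H(K+2)\le\frac\varepsilon2+\frac\varepsilon2 ,
$$

where we used $K+2\le38\log(2H)$. This proves Theorem 1. $\blacksquare$

### B.2 Proof of the auxiliary lemmas

#### B.2.1 Proof of Lemma 2

We drop the index $i$ from $U$, $\Sigma$ and $G=G_{i,h+1}$. Let $\iota\ge\log(A_1A_2)$ be a sufficiently large logarithmic factor.

**Step 1: a cheap estimator with small bias.** Fix pure actions $(a,b)$ with nominal transition $p$, and put $p_t=p(G>t)$. Let $U^{(m)}$ be (4) evaluated at the empirical distribution of $m$ fresh samples. It can be computed from (8) by sorting.

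Chebyshev's inequality gives $p_t(1-p_t)\le\min\{1,\Sigma/(t-pG)^2\}$. By (8) and Minkowski's inequality,

$$
\sqrt{\mathbb E(U^{(m)}-U)^2}\le\int_0^1\sqrt{\frac{p_t(1-p_t)}m}\,dt\le\frac2{\sqrt m}\int_0^1\min\Big\{1,\frac{\sqrt\Sigma}u\Big\}du\le L\sqrt{\frac\Sigma m},
$$

where $L=2+\log(1/\sigma)$. Let $J_0=\lceil2\log_2(18L/(\alpha\sigma))\rceil$. Draw $J\ge1$ with $\mathbb P(J=k)=2^{-k}$, and set

$$
Z(a,b)=U^{(1)}+2^J\big(U^{(2^J)}-U^{(2^{J-1})}\big)\mathbf 1\{J\le J_0\}.
$$

This uses $O(J_0)$ samples in expectation. Its mean telescopes to $\mathbb EU^{(2^{J_0})}$, so its bias is at most $\alpha\sigma/16$. Summing second moments over the levels gives

$$\mathbb E\big(Z(a,b)-U(a,b)\big)^2\le(2+12J_0)L^2\,\Sigma(a,b).$$

If $b\sim y$, Lemma 1(a,c) then yields

$$
\mathbb E\big(Z(a,b)-U(a,y)\big)^2\le\nu\,\Sigma(a,y),\qquad\nu=32J_0L^2. \tag{14}
$$

**Step 2: implementing (E).** Take a median of means of $O(\nu\iota/(\alpha^2\sigma))$ independent copies of $Z(a,b)$ with $b\sim y$. By (14), it is within $\frac\alpha2\sqrt{\sigma\Sigma}$ of their mean with probability $1-e^{-\iota}$. The bias is smaller than this, which gives $\widehat U$.

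For $\widehat\Sigma$, take two independent draws of $(b,s')$, with next states $s'$ and $s''$. The variable $\sigma_i+\frac12(G(s')-G(s''))^2$ has mean $\Sigma$ and variance at most $\frac32\Sigma\le\frac3{2\sigma}\Sigma^2$. A median of means of $O(\iota/\sigma)$ copies is within $\Sigma/2$ of $\Sigma$ with probability $1-e^{-\iota}$. Return twice its value.

**Step 3: testing a level $v\in[0,1]$.** Put $\beta=\alpha/(64\nu)$ and $n=\lceil32\iota/(\alpha\sigma\beta)\rceil$. Let $\zeta(a,b)$ be $Z(a,b)-v$ clipped to $[-\frac1{2\beta},\frac1{2\beta}]$. Define the matrices $g=\mathbb E\zeta$ and $q=\mathbb E(Z-v)^2$, extended bilinearly. Clipping changes the mean by at most $2\beta q$, so

$$
|g-(U-v)|\le2\beta q+\alpha\sigma/16. \tag{15}
$$

Keep weights $W$ on $\mathcal A_i$ and $W'$ on $\mathcal A_j$, all initially $1$. In round $t=1,\dots,n$, independently draw $a_t\sim x_t\propto W$ and $b_t\sim y_t\propto W'$. With fresh samples for each entry, update

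$$
W(a)\leftarrow W(a)\big(1+\beta\zeta(a,b_t)\big),\qquad W'(b)\leftarrow W'(b)\big(1-\beta\zeta(a_t,b)\big).
$$

The two updates are conditionally independent. In conditional expectation, each round multiplies $\|W\|_1\|W'\|_1$ by $1-\beta^2g(x_t,y_t)^2\le1$. Hence the smaller of the two final norms is at most $e^\iota$ with probability $1-e^{-\iota}$.

Let $\bar x$ and $\bar y$ be the averages of the $x_t$ and the $y_t$. Since $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le1/2$, iterated conditioning shows that

$$
\frac{\exp\{\beta n(g-2\beta q)(a,\bar y)\}}{W(a)}\qquad\text{and}\qquad\frac{\exp\{\beta n(-g-2\beta q)(\bar x,b)\}}{W'(b)}
$$

have mean at most $1$. All of them are at most $e^\iota$ with probability $1-(A_1+A_2)e^{-\iota}$.

Write $u(a,y)=U(a,y)-v\in[-1,1]$. By (14), $q(a,y)\le2u(a,y)^2+2\nu\Sigma(a,y)$. Therefore

$$
4\beta q(a,y)+\frac{\alpha\sigma}{16}+\frac{2\iota}{\beta n}\le\frac\alpha8u(a,y)^2+\frac\alpha4\Sigma(a,y). \tag{16}
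$$

The test has two outcomes.

- *Upper certificate: $\|W\|_1\le\|W'\|_1$.* By (15) and (16), $u\le\frac\alpha8u^2+\frac\alpha4\Sigma$ at every $(a,\bar y)$. Hence $U(a,\bar y)\le v+\frac\alpha2\Sigma(a,\bar y)$ for all $a$.

- *Lower certificate: $\|W'\|_1<\|W\|_1$.* Average the bound for each $b$ over an arbitrary $y$. By (15) and (16),
$$\mathbb E_{a\sim\bar x}\big[u+\tfrac\alpha8u^2+\tfrac\alpha4\Sigma\big](a,y)\ge0 .$$
Put $u'=u+\frac\alpha2\Sigma\ge-1$, so that $u^2\le2u'^2+2\Sigma$. The bracket is at most $u'+\frac\alpha4u'^2\le4(e^{u'/4}-1)$, because $e^x\ge1+x+x^2/3$ for $x\ge-1$. Thus $\bar x$ satisfies (11) at level $v$.

**Step 4: implementing (Z).** Any strategy is a lower certificate at level $0$, and any strategy is an upper certificate at level $1$. Bisect until there is a lower certificate $\bar x_i$ at some level $v_i$ and an upper certificate $y_i^\star$ at a level at most $v_i+\alpha\sigma/2$. Then (10) and (11) hold. This takes $O(\log\frac1{\alpha\sigma})$ tests, each with $n(A_1+A_2)$ draws of $Z$. $\blacksquare$

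#### B.2.2 Proof of Lemma 3

Call (Z) for both agents. From (E), form

$$
\overline U_i=\widehat U_i+2\alpha\widehat\Sigma_i,\qquad \underline U_i=\widehat U_i-\alpha\widehat\Sigma_i .
$$

These satisfy $\alpha\Sigma_i\le\overline U_i-U_i\le7\alpha\Sigma_i$ and $0\le U_i-\underline U_i\le4\alpha\Sigma_i$. Estimates at pure joint actions are stored and reused. It is enough to establish (C3) with some $R_i\ge0$, because scores lie in $[0,1]$ and $R_i$ can then be replaced by $\min\{R_i,1\}$.

For $f\in[0,1]^{\mathcal A_i}$, define the *tilt*

$$\bar x_i[f](a)\propto\bar x_i(a)e^{f(a)/4}.$$

It lies between $\frac34\bar x_i$ and $\frac43\bar x_i$. Write $\bar\Sigma_i=\Sigma_i(\cdot,\bar x_j)$. By Lemma 1(b), every tilt $y$ of $\bar x_j$ satisfies

$$
\tfrac34\bar\Sigma_i\le\Sigma_i(\cdot,y)\le\tfrac43\bar\Sigma_i. \tag{17}
$$

Call $f$ *optimistic* if $f\ge U_i(\cdot,y)+\alpha\Sigma_i(\cdot,y)$ for some $y$. For such $f$, (11) gives

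$$
\max_af(a)\ge v_i,\qquad
\mathbb E_{a\sim\bar x_i[f]}\,e^{(v_i-f(a))/4}=\frac1{\mathbb E_{a\sim\bar x_i}e^{(f(a)-v_i)/4}}\le1. \tag{18}
$$

So an agent that tilts toward an optimistic score is repaid at level $v_i$.

**Step 1: the threat play.** For both $i$, let agent $j$ play $y_i^\star$, and set $f_i^\star=\min\{v_i,\widehat U_i(\cdot,y_i^\star)\}$. By (10), this score has error at most $\alpha\Sigma_i$. Thus (C1) holds for every target with $w_1\ge v_1$ and $w_2\ge v_2$.

**Step 2: repaying both agents at $(v_1,v_2)$.** We look for tilts that are consistent with each other. Fix the bonus $\kappa_i=5\alpha\widehat\Sigma_i(\cdot,\bar x_j)$, start from $f_i^0=0$, and iterate

$$
x_i^k=\bar x_i[f_i^k],\qquad f_i^{k+1}=\widehat U_i(\cdot,x_j^k)+\kappa_i .
$$

By (17), $f_i^{k+1}$ is within $21\alpha\Sigma_i(\cdot,x_j^k)$ of $U_i(\cdot,x_j^k)$. All iterates therefore stay in $[0,1]$.

Along the path $y_t=\bar x_j[g+t(f-g)]$, the derivative of $U_i(a,y_t)$ is $\frac14\mathrm{Cov}_{y_t}(U_i(a,\cdot),f-g)$. Lemma 1(c,d) and (17) give

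$$
\big|U_i(a,\bar x_j[f])-U_i(a,\bar x_j[g])\big|\le\tfrac5{12}\sqrt{\bar\Sigma_i(a)}\,\|f-g\|_\infty\le\tfrac12\|f-g\|_\infty. \tag{19}
$$

Let $\gamma_k=\max_i\|f_i^{k+1}-f_i^k\|_\infty$. Then $\gamma_0\le1$ and $\gamma_k\le\frac12\gamma_{k-1}+\alpha\sqrt{5\sigma}$. Thus $\gamma_k\le5\alpha\sqrt\sigma$ for $k=\lceil\log_2(2/(\alpha\sqrt\sigma))\rceil$. For this $k$, (17) and the first bound in (19) yield

$$
\big|f_i^{k+1}-\kappa_i-U_i(\cdot,x_j^{k+1})\big|\le\big(\tfrac43+\tfrac{25}{12}\big)\alpha\bar\Sigma_i\le\tfrac72\alpha\bar\Sigma_i .
$$

Since $5\alpha\bar\Sigma_i\le\kappa_i\le15\alpha\bar\Sigma_i$, we obtain

$$
\alpha\Sigma_i(\cdot,x_j^{k+1})\le f_i^{k+1}-U_i(\cdot,x_j^{k+1})\le25\alpha\Sigma_i(\cdot,x_j^{k+1}).
$$

Hence the actions $x_i^{k+1}$ and scores $f_i^{k+1}$ form a play with optimistic scores. By (18), it repays each agent $i$ at level $v_i$.

**Step 3: collateral for one agent.** We carry out this step for each $i$. Let $f=\widehat U_i(\cdot,\bar x_j)$, and let $a^+$ maximize $f$. Define

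$$
g=\overline U_j(\cdot,a^+),\qquad y^+=\bar x_j[g],\qquad f^+=\underline U_i(\cdot,y^+),\qquad d_i=f^+(a^+).
$$

The actions $(a^+,y^+)$ with scores $(f^+,g)$ form a play. It repays agent $j$ at level $v_j$ by (18), and it repays agent $i$ at level $d_i$.

Tilting may tempt agent $i$ away from $a^+$. The same perturbation, suitably extended, provides a deposit of comparable size. Let $D=\|f^+-f\|_\infty$, and choose $a^\circ$ and a sign $\varsigma\in\{\pm1\}$ with $\varsigma(f^+-f)(a^\circ)=-D$. Put

$$
y^\circ=\bar x_j+2\varsigma(y^+-\bar x_j),\qquad f^\circ=f+2\varsigma(f^+-f).
$$

Because $|y^+-\bar x_j|\le\bar x_j/3$, the vector $y^\circ$ is a distribution and $y^\circ\ge\bar x_j/3$. By linearity, (17) and Lemma 1(b),

$$
|f^\circ-U_i(\cdot,y^\circ)|\le\big(3+2\cdot4\cdot\tfrac43\big)\alpha\bar\Sigma_i\le41\alpha\Sigma_i(\cdot,y^\circ).
$$

So $(a^\circ,y^\circ)$ with scores $(f^\circ,\overline U_j(\cdot,a^\circ))$ is also a play. From $\max f=f(a^+)\le d_i+D$ we get

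$$
f^+\le d_i+2D,\qquad f^\circ\le d_i+3D,\qquad f^\circ(a^\circ)\le d_i-D.
$$

Taking $R_i=3D$ proves the following statement.

> **(I)** The target $w_i=\max\{v_i,d_i\}$, $w_j=v_j$ satisfies (C1), (C2), and (C3) for agent $i$.

For (C2), use the play of Step 2 if $d_i\le v_i$, and the play $(a^+,y^+)$ otherwise. It remains to obtain (C3) for both agents at a single target.

**Step 4: a small subgame that controls temptations.** For a joint action $m=(m_1,m_2)$, write $\overline U_i(m)=\overline U_i(m_i,m_j)$. For each $i$, with its action $a^+$ from Step 3, choose $b'$ to maximize $\overline U_i(a^+,\cdot)$ and then $a'$ to maximize $\overline U_i(\cdot,b')$. Let $m^i$ be the resulting joint action. Then

$$
\overline U_i(m^i)\ge\max\{v_i,d_i\}. \tag{20}
$$

The bound by $v_i$ is (18). The bound by $d_i$ holds because $\max_b\overline U_i(a^+,b)\ge U_i(a^+,y^+)\ge d_i$.

Put $\rho_i=\overline U_i(m^i)-v_i\in[0,1]$ and $\mathcal B_i=\{m_i^1,m_i^2\}$. While there are $i$ and $(a,b)\in\mathcal A_i\times\mathcal B_j$ with

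$$\overline U_i(a,b)>v_i+2\rho_i+\alpha\sigma,$$

replace $m^i$ by that joint action and update $\rho_i,\mathcal B_1,\mathcal B_2$. A replacement preserves (20) and at least doubles $\rho_i+\alpha\sigma$. There are therefore at most $2\log_2(2/(\alpha\sigma))$ replacements, each costing $O(A_1+A_2)$ calls to (E).

At termination, set $F_i=\min\{\overline U_i,\,v_i+2\rho_i\}$ on $\mathcal A_i\times\mathcal B_j$. This lowers $\overline U_i$ by at most $\alpha\sigma$, so $0\le F_i-U_i\le7\alpha\Sigma_i$. Each *cell* $m\in\mathcal B_1\times\mathcal B_2$ is thus a pure play, with scores $F_i(\cdot,m_j)\le v_i+2\rho_i$. Moreover, $F_i(m^i)=v_i+\rho_i$.

Call agent $i$ *exposed* if some cell has $F_i(m)\le v_i-\rho_i/10$. Let

$$
\ell_i=\begin{cases}v_i&\text{if agent }i\text{ is exposed},\\ v_i+\rho_i/10&\text{otherwise.}\end{cases}
$$

If $w_i\ge\ell_i$, then agent $i$ has a deposit play for $R_i=2\rho_i$. An exposed agent uses the cell that exposes it. Otherwise it uses any action $a$ against $y_i^\star$, with scores $f_i^\star$ and $\overline U_j(\cdot,a)$. We have shown:

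> **(II)** If $w_i\ge\ell_i$, and some cell $m$ has $F_i(m)\le w_i$ and $F_j(m)\ge w_j$, then (C3) holds for agent $i$, with $m$ as the transfer play.

**Step 5: choosing the target.** In each case below, $v_i\le w_i\le1$ for both agents, so (C1) holds.

*Case 1: $F_i(m^j)\ge\ell_i$ for some $i$.* Take $w=(F_1(m^j),F_2(m^j))$. Then also $w_j=v_j+\rho_j\ge\ell_j$. The cell $m^j$ gives (C2), and by (II) it gives (C3) for both agents.

In the remaining cases, $F_i(m^j)<\ell_i$ for both $i$. Applying (II) to $m^j$ shows that

$$
\text{(C3) holds for agent }i\text{ whenever }w_i\ge\ell_i\text{ and }w_j\le v_j+\rho_j. \tag{21}
$$

*Case 2: some agent $j$ is exposed.* Take the target in (I). Only (C3) for agent $j$ is missing. It follows from (21) with the roles exchanged, because $w_j=v_j=\ell_j$ and, by (20), $w_i\le v_i+\rho_i$.

*Case 3: neither agent is exposed.* Take $w_i=v_i+\rho_i/10$ for both agents, so that (21) gives (C3). For (C2), let each agent choose its coordinate of $m^1$ or of $m^2$ with equal probability. Use the scores

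$$f_i=\tfrac12F_i(\cdot,m^1_j)+\tfrac12F_i(\cdot,m^2_j),$$

which satisfy (5) by Lemma 1(a). Every cell has $F_i>v_i-\rho_i/10$. Hence $f_i(m_i^i)\ge w_i+0.35\rho_i$ and $f_i(m_i^j)\ge w_i-0.2\rho_i$. The left side of (6) is at most

$$\tfrac12\big(e^{-0.0875\rho_i}+e^{0.05\rho_i}\big)\le1,$$

by $\rho_i\le1$ and $e^x\le1+x+x^2$ for $|x|\le1$. This completes the contract. $\blacksquare$

#### B.2.3 Proof of Lemma 4

Let $\tilde z_i=\max\{z_i^+,1/H\}$ be the accounts before a possible reset. Define

$$
\Phi_j(z)=e^{z_j/4}\max\{1,2/z_i\}^6,\qquad\Phi_0=e\,(2H)^6 .
$$

We claim that $\mathbb E[\Phi_j(\tilde z)\mid\tau_h]\le\Phi_j(z)+\Phi_0$ when both agents follow the policy.

If $z_j$ is low, then $\tilde z_j\le4$, so $\Phi_j(\tilde z)\le\Phi_0$. Otherwise $\tilde z_j=z_j^+$, and there are three possibilities.

- *Repayment play.* Both $z_i$ and $\tilde z_i$ are at least $2$, so the second factor of $\Phi_j$ stays equal to $1$. By (6), the first factor does not increase in expectation.
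- *Transfer play of agent $i$.* We have $\tilde z_i\ge z_i$ surely, and (6) again holds for agent $j$.
- *Diluted deposit of agent $i$.* The prescribed action scores at most $w_i-z_i/20$, so $\tilde z_i\ge1.05z_i$. As $z_i<1$, the second factor shrinks by a factor of at least $1.05^6>e^{1/4}$. The first grows by a factor of at most $e^{1/4}$.

This proves the claim. Now start from the ledger $(1/H,1/H)$, where $\Phi_1+\Phi_2\le2\Phi_0$. Stop at the value $\tilde z$ that triggers the first reset, or at the end of the game. The expectation of $\Phi_1+\Phi_2$ at that time is at most $2(H+1)\Phi_0\le2e(2H)^7$.

A reset requires $\Phi_1+\Phi_2>e^{K/4}=(2H)^9$. By Markov's inequality and $H\ge2$, it occurs with probability at most $1/2$. Thus, from any history, each reset is followed by another with conditional probability at most $1/2$. The expected number of resets is at most $2$. $\blacksquare$

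## C Proof of Theorem 2

### C.1 Constructing hard instances

As in Shi et al. (2024a), only one agent matters, and its actions slightly change a transition probability of order $\sigma$. Assume $A=A_1\ge A_2$. Agent 2 has zero reward and no influence. Put

$$H'=\lfloor H/2\rfloor\ge H/3,\qquad \Delta=\frac{96\sigma\varepsilon}{H'}\le\sigma .$$

The states are an absorbing state $g$ and a set $\mathcal X$ of size $S-1$. Agent 1 earns $1$ at $g$ and $0$ elsewhere. Draw actions $\theta_{h,x}\in\mathcal A_1$ independently and uniformly. From $x\in\mathcal X$ at step $h$, action $a$ leads to $g$ with probability $2\sigma+\Delta\mathbf 1\{a=\theta_{h,x}\}$, and otherwise to a uniform state of $\mathcal X$.

Let $P^\dagger$ be the kernel that, in every row, moves mass $\sigma$ from $g$ to the uniform distribution on $\mathcal X$. Consider the Markov policy that plays $\theta_{h,x}$. By backward induction, its robust value is constant on $\mathcal X$ and is attained by $P^\dagger$. Its value at $g$ is larger by an amount $D_h$, where

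$$D_{H+1}=0,\qquad D_h=1+(1-2\sigma-\Delta)D_{h+1}.$$

Since $\sigma H\ge1$, we have $D_{h+1}\ge(1-e^{-3/2})/(3\sigma)\ge1/(4\sigma)$ for $h\le H'$.

### C.2 Establishing the lower bound

**Step 1: from the gap to wrong actions.** Run the output $\widehat\pi$ under $P^\dagger$ from a uniform state of $\mathcal X$, and write $\mathbb Q$ for the law of the trajectory. A wrong action at $(h,x)$ loses $\Delta D_{h+1}$ relative to the policy above. The robust value of $\widehat\pi$ is at most its value under $P^\dagger$, so

$$
\mathsf{gap}_{\mathsf{NE}}(\widehat\pi)\ge\mathcal L:=\frac\Delta{4\sigma}\sum_{h\le H'}\mathbb Q\big(s_h\in\mathcal X,\ a_{1,h}\ne\theta_{h,s_h}\big),\qquad0\le\mathcal L\le24\varepsilon .
$$

The probabilities $p_h=\mathbb Q(s_h\in\mathcal X)$ satisfy $p_1=1$ and $p_{h+1}\ge\sigma+(1-3\sigma)p_h$. Hence $p_h\ge1/3$. Also $\mathbb Q(s_h=x)\le1/(S-1)$ for each $x\in\mathcal X$.

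**Step 2: correct actions are hard to identify.** Fix $(h,x)$ and all entries of $\theta$ other than $\theta_{h,x}$. Let

$$\phi_a=(S-1)\,\mathbb Q(s_h=x,\ a_{1,h}=a),\qquad\text{so that}\qquad\sum_a\phi_a\le1 .$$

These numbers depend on $\theta_{h,x}$ only through $\widehat\pi$. Let $N_{h,x}$ count the queries at $(h,x)$, and put $n_0=\sigma A/(256\Delta^2)$. Stop the algorithm if $N_{h,x}$ is about to exceed $n_0$.

Compare the instance $\theta_{h,x}=a$ with the null instance in which no action at $(h,x)$ receives the extra $\Delta$. Each query of action $a$ at $(h,x)$ contributes KL divergence at most

$$\frac{\Delta^2}{(2\sigma+\Delta)(1-2\sigma-\Delta)}\le\frac{2\Delta^2}\sigma ,$$

and other queries contribute none. Apply Pinsker's inequality to $\phi_a\mathbf 1\{N_{h,x}\le n_0\}$, and average over $a$ using Jensen's inequality. This gives

$$
\mathbb E\,\phi_{\theta_{h,x}}\le\mathbb P(N_{h,x}>n_0)+\frac1A+\sqrt{\frac{n_0\Delta^2}{\sigma A}}\le\mathbb P(N_{h,x}>n_0)+\frac3{16}.
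$$

**Step 3: summing up.** For small enough $c_1$, the expected sample size is at most $H'(S-1)n_0/16$. By Markov's inequality, the average of $\mathbb P(N_{h,x}>n_0)$ over $h\le H'$ and $x\in\mathcal X$ is then at most $1/16$. Therefore

$$\mathbb E\mathcal L\ge24\varepsilon\Big(\frac13-\frac14\Big)=2\varepsilon .$$

Since $\mathcal L\le24\varepsilon$, we get $\mathbb P(\mathcal L>\varepsilon)\ge1/24$. The same bound holds for some fixed $\theta$. $\blacksquare$

## D Proof of Theorem 3

We use two published results. There is a constant $\epsilon_0>0$ such that finding an $\epsilon_0$-NE of an $A\times A$ bimatrix game with payoffs in $[0,1]$ requires:

- $A^{2-o(1)}$ payoff queries for bounded-error randomized algorithms (Göös and Rubinstein, 2018, Theorem 1 and the discussion after it);
- time $A^{\log^{1-o(1)}A}$, under ETH for PPAD (Rubinstein, 2016).

Let $c_2=\epsilon_0/16$, and let $M_1,M_2$ be the payoffs of a bimatrix game, with each agent's own action written first.

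**Part (a).** Let $k=\lceil4/\epsilon_0\rceil$, and round the payoffs down to multiples of $1/k$, obtaining $\widetilde M_i$. The state space is $\{0,1/k,\dots,1\}^2$. At step 1 there is no reward, and each joint action leads deterministically to its pair of rounded payoffs. Afterward all states are absorbing, and agent $i$ earns the $i$-th coordinate of the state. Each sample can be simulated by reading one entry of each payoff matrix.

Any admissible kernel follows the nominal path for $t$ transitions with probability at least $(1-\sigma)^t$. Diverting mass $\sigma$ to $(0,0)$ at every step attains the resulting bound on the value. So first-step mixed actions $(x_1,x_2)$ give agent $i$ the robust value

$$
\Gamma\,\widetilde M_i(x_i,x_j),\qquad\Gamma=\sum_{t=1}^{H-1}(1-\sigma)^t\ge\tfrac18\min\{H,1/\sigma\}.
$$

The inequality holds because each term with $t\le1/(2\sigma)$ is at least $1/2$. An $\varepsilon$-robust NE therefore gives an $(\epsilon_0/2)$-NE of the rounded game, which is an $\epsilon_0$-NE of the original game.

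**Part (b).** Take one state, so that uncertainty has no effect, and play the bimatrix game at every step. Under a Markov $\varepsilon$-NE, each agent's stage regrets sum to at most $\varepsilon$. At some step, both regrets are at most $2\varepsilon/H\le\epsilon_0$.

**Part (c).** We follow Borgs et al. (2010). Take one state, and add a third agent who names an agent $i\in\{1,2\}$ and an action $a'\in\mathcal A_i$. The third agent receives $M_i(a',a_j)-M_i(a_i,a_j)$, agent $i$ receives the negative of this, and agent $j$ receives zero. Map these rewards to $[0,1]$ by $u\mapsto(1+u)/2$. In the original units, an $\varepsilon$-NE has gap at most $2\varepsilon$.

Each of agents 1 and 2 can secure zero by best responding, at every history, to the other's mixed action. Their values are thus at least $-2\varepsilon$. The third agent's value is then at most $4\varepsilon$, so no deviation earns it more than $6\varepsilon$.

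By always naming the most profitable deviation, the third agent earns at each history the Nash gap of the first two agents' mixed actions in the bimatrix game. Simulate this deviation and select a uniform step. The selected pair has expected Nash gap at most $6\varepsilon/H\le3\epsilon_0/8$, so it is an $\epsilon_0$-NE with probability at least $5/8$. Repeating the simulation and checking each candidate completes the reduction. $\blacksquare$
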